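# The Approximate Information Gradient Is Consistent Only Because of Its Monte Carlo Error

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the Approximate Information Gradient (AIG) policy of Delshad and Khademi for ranking and selection. AIG replaces the probability that each alternative is the best by a normalized combination of two bounds, and it estimates the expected entropy after one more sample by simulation. We ask what happens when this simulation is made accurate. Let $M_n$ be the number of micro-replications at epoch $n$. We prove that AIG is consistent if $M_n=o(\log n)$. In contrast, if $M_n\ge C\log n$ for a large enough $C$, it is inconsistent on every instance with at least three alternatives, for every independent normal prior and every weighting of the bounds. With exact expectations, its probability of correct selection can stay below that of a random guess at every budget. When $M_n=o(\log n)$, simulation error determines the allocation, and no nondecreasing choice of $M_n$ guarantees more than three quarters of the optimal convergence exponent. Finally, we show that a maximum-entropy step in place of the normalization restores consistency at every accuracy and, with exact expectations, overcomes the three-quarters barrier on these instances.

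**KEYWORDS**

Ranking and Selection; Information Gradient; Entropy; Consistency; Monte Carlo Error.

## 1. Introduction

### 1.1. Ranking and Selection

In ranking and selection (R&S), a decision maker (DM) takes noisy measurements of finitely many alternatives and then recommends one of them. A sampling policy is judged by its probability of correct selection (PCS). A basic requirement is consistency: every alternative is measured infinitely often, so that the best one is eventually found (Frazier and Powell 2011). A finer requirement is that the posterior probability of error decays with the best possible exponent (Russo 2020). For normal rewards, this exponent comes from the allocation of Glynn and Juneja (2004), and parameter-free policies are known to reach it (Chen and Ryzhov 2019, Qin and You 2023).

Delshad and Khademi (2020) proposed the Information Gradient (IG) policy, which maximizes the expected one-step reduction in the entropy of the identity of the best alternative. They proved that IG is consistent. Because IG is expensive, the policy that they benchmark is a surrogate, AIG, whose consistency they do not analyze.

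### 1.2. Motivation behind Analyzing the Approximation

AIG makes two approximations. It replaces the posterior probabilities by normalized bounds, and it replaces the look-ahead expectation by an average over micro-replications. The first is numerically very accurate: Delshad and Khademi report a correlation of 0.9993 with the true probabilities. The second can be made as accurate as the DM wishes. It is therefore natural to ask whether spending more micro-replications gives AIG the guarantee enjoyed by IG.

We show that the opposite happens. The true probabilities are martingales and the normalized bounds are not. As a result, there are states at which every uncertain alternative has a negative expected information gain. An accurate policy in such a state keeps measuring an alternative that it already knows. Only simulation error lets it leave.

The contributions are as follows. (1) We locate the transition from consistency to inconsistency at order $\log n$ micro-replications, and show that beyond it AIG fails on every instance. (2) We give priors, modeling a known treatment and several new ones, under which exact AIG is worse than guessing. (3) We show that below the transition the allocation is driven by simulation error. About a quarter of the budget or more then goes to alternatives outside the top two, even when they are far behind. (4) We give a modification that is consistent at every accuracy.

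### 1.3. Background on Consistency of Look-ahead Policies

Frazier and Powell (2011) and Bect et al. (2019) give general consistency conditions. The latter work rests on the supermartingale property of the uncertainty measure, an idea that goes back to DeGroot (1962). AIG lacks this property, and our modification is designed to restore it. Balandat et al. (2020) show that a simulated knowledge gradient is asymptotically optimal when the number of simulated outcomes diverges. For AIG, fast divergence is what causes failure.

Among negative results, Yarotsky (2013) constructs particular functions on which expected improvement is inconsistent, and Peng et al. (2015) show that more samples can lower the PCS. The closest works are Kirsch (2026) and Reason et al. (2026). They observe that when approximate updates violate the tower property, an entropy-difference score acquires a signed offset that can reverse a single decision. We analyze the long-run effect of such an offset and its interaction with simulation error. Fernández-Sánchez et al. (2024) and Takeno (2026) report experiments in which a different policy, joint entropy search, gets worse with more Monte Carlo samples. Our summability conditions resemble those for cooling schedules in simulated annealing (Hajek 1988). To our knowledge, no such transition has been established for an information-based sampling policy.

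**Paper organization.** Section 2 defines the model and the policy. Section 3 analyzes AIG, Section 4 presents the modification, and Section 5 concludes. All proofs are in the Supplementary Material after the references.

## 2. Problem Formulation

Let $\mathcal A=\{1,\dots,J\}$ with $J\ge3$. Measurements of alternative $j$ are independent $\mathcal N(\theta_j,\sigma_j^2)$ with known $\sigma_j>0$, and $J^*=\arg\max_j\theta_j$. The DM has independent normal beliefs with positive prior variances. The state $s=(\mu,v)$ lists the posterior means and variances, and the alternative with the largest posterior mean is recommended.

Put $t_j=\sigma_j^2/v_j$ and $\tau_j=(t_j+1)^{-1/2}$. Measuring $j$ increases $t_j$ by one and leads to the state $\eta(s,j,X)$, in which

$$\mu_j'=\mu_j+\tau_j\sqrt{v_j}\,X,\qquad v_j'=(1-\tau_j^2)v_j. \tag{1}$$

Under the DM's belief, $X$ is standard normal. We write $\phi$ and $\Phi$ for its density and distribution function.

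Let $z_{ik}=(\mu_i-\mu_k)/\sqrt{v_i+v_k}$. Then $P_{ik}=\Phi(z_{ik})$ is the posterior probability that $\theta_i>\theta_k$. The posterior probability $p_i$ that $J^*=i$ lies between

$$L_i=\prod_{k\ne i}P_{ik}\qquad\text{and}\qquad U_i=\min_{k\ne i}P_{ik}.$$

For a weight $\beta\in[0,1]$, AIG uses

$$w_i=\beta L_i+(1-\beta)U_i,\qquad W=\sum_iw_i,\qquad q_i=\frac{w_i}{W},\qquad F(s)=H(q), \tag{2}$$

where $H(q)=-\sum_iq_i\log q_i$. Define the simulated gain $D_j(s,x)=F(s)-F(\eta(s,j,x))$. At epoch $n$, AIG measures an alternative $a^n$ that maximizes the score

$$G_j^n=\frac1{M_n}\sum_{\ell=1}^{M_n}D_j(s^n,X^n_{j\ell}), \tag{3}$$

where all $X^n_{j\ell}$ are independent standard normal variables. This is Algorithm 1 of Delshad and Khademi (2020), with the normalization specified in their text. They use $\beta=1/2$ and report $M_n=15$.

We call the deterministic sequence $M_n\in\{1,2,\dots,\infty\}$ the *schedule*, where $M_n=\infty$ means $G_j^n=\mathbb E D_j(s^n,X)$. A schedule is *finite* if every $M_n$ is finite, and *exact* if every $M_n$ is infinite.

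Let $\mathcal F^n$ be the history before the scores at epoch $n$ are drawn, and let $N_j^n$ be the number of measurements of $j$ in that history. We write $\mathbb P_\theta$ for the law of the process when the true means are $\theta$. A policy is *consistent at* $\theta$ if $N_j^n\to\infty$ for all $j$, $\mathbb P_\theta$-almost surely.

## 3. AIG Analysis

### 3.1. Negative Information Gain

Call a state *balanced* if $z_{12}=\dots=z_{1J}>0$. At such a state, the minimum defining $U_1$ is attained by every challenger $k\ge2$. Good news about one challenger lowers $U_1$, while bad news cannot raise it. The next result measures this asymmetry. In it, the $\tau_k$ are treated as free parameters in (1), and $v_1=0$ is allowed.

**Proposition 3.1.** *Let $\beta<1$, and let $\mathcal K$ be a compact set of balanced states with $v_2,\dots,v_J>0$. There are $C,B_0>0$ with the following property. For each $s\in\mathcal K$ and $k\ge2$, there are $|A|\le C$ and $B\ge B_0$ such that*

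$$\big|D_k(s,x)-\tau_k(Ax-Bx^+)\big|\le C\tau_k^2(1+x^2)\qquad\text{for all }x\in\mathbb R,\ 0<\tau_k\le\tfrac12. \tag{4}$$

*If $v_2=\dots=v_J$, then (4) also holds for $k=1$, with $B=0$.*

Thus the expected gain from a noisy measurement of a challenger is $-B\phi(0)\tau_k+O(\tau_k^2)$. The true information gain is at most $\frac12\log(1+1/t_k)=O(\tau_k^2)$. The artifact therefore has both the wrong sign and a larger order than the quantity being approximated.

### 3.2. Consistency

A coarse simulation hides this artifact often enough to keep the policy exploring.

**Theorem 3.2.** *Let $\beta\in[0,1]$. If $\sum_ne^{-cM_n}=\infty$ for every $c>0$, then AIG is consistent at every $\theta$. In particular, this holds if $M_n=o(\log n)$.*

This covers the constant schedule of Delshad and Khademi. Our main result shows that the order $\log n$ cannot be improved on any instance.

**Theorem 3.3.** *Fix $\beta\in[0,1]$, the prior, and the sampling variances. There is $c>0$ such that the following holds for every finite schedule with $\sum_ne^{-cM_n}<\infty$. For every $\theta\in\mathbb R^J$ and every $i\in\mathcal A$,*

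$$\mathbb P_\theta\big(\text{from some epoch on, AIG measures only } i \text{ and recommends } i\big)>0.$$

*In particular, this holds if $M_n\ge(2/c)\log n$. If $\beta<1$, then $c$ depends only on $J$ and $\beta$.*

Alternative $i$ may be the worst one. Hence, unless all means are equal, the PCS stays bounded away from one and the expected opportunity cost stays bounded away from zero. Tuning $\beta$ does not help.

The probability supplied by the proof of Theorem 3.3 can be very small. The next result shows that failure can also be the typical outcome under a correctly specified prior. Think of alternative 1 as an established treatment and of the others as exchangeable new ones.

**Theorem 3.4.** *Let $\beta<1$ and $d,b,\varepsilon>0$. Let the prior be $\theta_1\sim\mathcal N(d,b)$ and $\theta_k\sim\mathcal N(0,1)$ for $k\ge2$, and draw $\theta$ from it. There are $\sigma_0,c>0$ such that, for every common noise level $\sigma\ge\sigma_0$, every schedule, and every budget $N\le\infty$, AIG measures and recommends only alternative 1 throughout, with probability at least*

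$$2\Phi(d/\sqrt b)-1-\varepsilon-J\sum_{n<N}e^{-cM_n}.$$

**Corollary 3.5.** *For every $\beta<1$ and $\varepsilon>0$, there are a prior and a noise level for which exact AIG has Bayesian PCS at most $2^{-(J-1)}+\varepsilon$ at every budget.*

A uniform guess has PCS $1/J>2^{-(J-1)}$. With a constant schedule $M$, AIG eventually recovers by Theorem 3.2, but Theorem 3.4 shows that this can take a budget exponential in $M$.

### 3.3. Sensitivity to Monte Carlo Error

The results above suggest keeping $M_n$ small. We now determine the cost of doing so. Assume $\theta_1>\dots>\theta_J$, and put $\Delta_k=\theta_1-\theta_k$ and $\kappa=\Delta_J/\min_j\sigma_j$. Define

$$\Gamma=\liminf_n\frac{-\log(1-p_1^n)}{n},\qquad \Gamma^*=\max_{\alpha}\min_{k\ge2}\frac{\Delta_k^2}{2(\sigma_1^2/\alpha_1+\sigma_k^2/\alpha_k)},\qquad \Gamma_{12}=\frac{\Delta_2^2}{2(\sigma_1+\sigma_2)^2},$$

where $\alpha$ ranges over probability vectors. Here $\Gamma$ is the exponent achieved by the policy, $\Gamma^*$ is the optimal exponent, and $\Gamma_{12}\ge\Gamma^*$ is the optimal exponent for the top two alternatives alone. For fixed variances, $\Gamma^*/\Gamma_{12}\to1$ as $\Delta_2/\Delta_3\to0$, because a vanishing share then suffices for alternatives $3,\dots,J$.

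**Theorem 3.6.** *Let $\beta<1$ and $M_n=o(\log n)$. Set $\rho=0$ if $M_n\to\infty$, and $\rho=2\kappa^{2/3}$ otherwise. The following hold $\mathbb P_\theta$-almost surely.*

*(i) $\liminf_nN_j^n/n>0$ for every $j$.*

*(ii) $\limsup_n(N_1^n+N_2^n)/n\le\frac34+\rho$, and $\Gamma\le(\frac34+\rho)\Gamma_{12}$.*

*(iii) If $J=3$, the variances are equal, $\Delta_3>\sqrt2\,\Delta_2$, and $M_n\to\infty$, then*

$$\frac1n(N_1^n,N_2^n,N_3^n)\to\Big(\frac38,\frac38,\frac14\Big).$$

The reason is that the noise in a simulated entropy exceeds the information it measures by a factor of order $\log(1/(1-p_1^n))$, which grows linearly in $n$. In case (iii), the scores of the top two alternatives behave like independent centered normal variables, and the third score is negligible. The third alternative is chosen whenever the other two scores are both negative. This happens a quarter of the time, however poor that alternative is.

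Combining the two kinds of failure gives the following result.

**Corollary 3.7.** *For every $\beta<1$ and $\varepsilon>0$, there is an instance with equal variances on which, for every prior and every nondecreasing finite schedule, AIG has $\Gamma\le(\frac34+\varepsilon)\Gamma^*$ with positive probability.*

## 4. Solution Proposal

The bounds can be used in a way that preserves the supermartingale property. We take the least informative distribution that they allow:

$$\bar F(s)=\max\Big\{H(q):\ q\ge0,\ \sum_iq_i=1,\ q_i\le U_i\text{ for all }i\Big\}. \tag{5}$$

Maximum entropy over a set of distributions is an established uncertainty measure (Abellán and Moral 2003). By the Karush–Kuhn–Tucker conditions, the maximizer is $\bar q_i=\min(U_i,\lambda)$, where $\lambda$ makes the entries sum to one. It can be found by sorting the $U_i$, so evaluating (5) takes $O(J^2)$ operations, as does evaluating (2).

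Define $\bar D_j$ from $\bar F$ in the same way as $D_j$ from $F$. We call the policy that uses $\bar D_j$ in (3) the Maximum-entropy Information Gradient (MIG).

**Proposition 4.1.** *At every state with positive variances, $\bar F(s)\ge H(p)$ and $\mathbb E\bar D_j(s,X)>0$ for all $j$.*

**Theorem 4.2.** *MIG is consistent at every $\theta$, for every schedule.*

The DM may therefore compute the one-dimensional look-ahead integral exactly. Doing so removes the waste found in Theorem 3.6.

**Theorem 4.3.** *Let $\theta_1>\dots>\theta_J$, with equal sampling variances. Under exact MIG, $\mathbb P_\theta$-almost surely,*

$$\limsup_n\frac{N_k^n}{n}\le\frac{\Delta_2^2}{2\Delta_k^2}\quad(k\ge2),\qquad\qquad \Gamma\ge\Big(1-\sum_{k\ge3}\frac{\Delta_2^2}{\Delta_k^2}\Big)\Gamma_{12}.$$

The instances in Corollary 3.7 have $\Delta_2/\Delta_3$ small. On them, exact MIG attains nearly the full exponent $\Gamma^*$.

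## 5. Conclusion

The two approximations in AIG have opposite effects on consistency. The normalized bounds create traps, and simulation error provides the way out of them. We showed that this protection ends at order $\log n$ micro-replications, and that below this order the error takes over the allocation. Close agreement between true and approximate probabilities therefore does not validate a look-ahead policy, because the policy depends on how the approximation changes under a measurement. Our analysis assumes independent beliefs and known variances. The extension to correlated beliefs or unknown variances, and the behavior of AIG for $M_n\sim c\log n$ with small $c$, remain open.

## References

Abellán, J. and Moral, S. (2003). Maximum of entropy for credal sets. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 11(5):587–597.

Balandat, M., Karrer, B., Jiang, D. R., Daulton, S., Letham, B., Wilson, A. G., and Bakshy, E. (2020). BoTorch: A framework for efficient Monte-Carlo Bayesian optimization. In *Advances in Neural Information Processing Systems*.

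Bect, J., Bachoc, F., and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25(4A):2883–2919.

Chen, Y. and Ryzhov, I. O. (2019). Complete expected improvement converges to an optimal budget allocation. *Advances in Applied Probability*, 51(1):209–235.

DeGroot, M. H. (1962). Uncertainty, information, and sequential experiments. *The Annals of Mathematical Statistics*, 33(2):404–419.

Delshad, S. and Khademi, A. (2020). Information theory for ranking and selection. *Naval Research Logistics*, 67(4):239–253.

Fernández-Sánchez, D., Garrido-Merchán, E. C., and Hernández-Lobato, D. (2024). Alpha entropy search for new information-based Bayesian optimization. *arXiv:2411.16586*.

Frazier, P. I. and Powell, W. B. (2011). Consistency of sequential Bayesian sampling policies. *SIAM Journal on Control and Optimization*, 49(2):712–731.

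Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. In *Proceedings of the Winter Simulation Conference*, pages 577–585.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2):311–329.

Kirsch, A. (2026). Self-consistent mixture marginals for lookahead active learning and experimental design. *arXiv:2612.01381*.

Peng, Y., Chen, C. H., Fu, M. C., and Hu, J.-Q. (2015). Non-monotonicity of probability of correct selection. In *Proceedings of the Winter Simulation Conference*, pages 3678–3689.

Qin, C. and You, W. (2023). Dual-directed algorithm design for efficient pure exploration. *arXiv:2310.19319*.

Reason, J., Shirvaikar, V., van der Wilk, M., and Holmes, C. (2026). Measuring coherence in predictive models. *arXiv:2611.20325*.

Russo, D. (2020). Simple Bayesian algorithms for best-arm identification. *Operations Research*, 68(6):1625–1647.

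Takeno, S. (2026). Towards regret guarantees for one-step lookahead Bayesian optimization. *arXiv:2606.00956*.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.

Yarotsky, D. (2013). Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 56(4):1773–1790.

## Supplementary Material

We use two standard facts about events $E_n\in\mathcal F^{n+1}$ with $e_n=\mathbb P(E_n\mid\mathcal F^n)$. The first is Lévy's extension of the Borel–Cantelli lemma (Williams 1991, Theorem 12.15): almost surely on $\{\sum e_n=\infty\}$, we have $\sum_{n<N}1_{E_n}\big/\sum_{n<N}e_n\to1$. The second is the strong law for martingales with bounded increments, which gives $\sum_{n<N}(1_{E_n}-e_n)=o(N)$ almost surely.

Under any policy, each $\mu_j^n$ is either eventually constant or converges to $\theta_j$, almost surely. Both $F$ and $\bar F$ take values in $[0,\log J]$ and are invariant under a common translation or rescaling of the beliefs. Primes on state quantities denote their values after an update.

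### A.1. Two Lemmas

**Lemma A.1.** *As $t\to\infty$, $\sup\{\mathbb E|D_j(s,X)|:t_j\ge t\}\to0$. The same holds for $\bar D_j$.*

*Proof.* Let $\mathcal P$ be the closure of the set of matrices $(P_{ik})$ that arise from states. It is compact. On $\mathcal P$, some row has all entries at least $1/2$, so $W\ge2^{-(J-1)}$. Hence $F$ is a continuous function on $\mathcal P$.

Also, $\sum_iU_i\ge1$ on $\mathcal P$. By monotonicity in $\lambda$, there is exactly one probability vector of the form $(\min(U_i,\lambda))_i$. Passing to convergent subsequences of $\lambda\in[0,1]$ shows that it is continuous in $U$. Hence $\bar F$ is also continuous on $\mathcal P$.

The mutual information between $\theta$ and a measurement of $j$ is $\frac12\log(1+1/t_j)$. The inequalities of Pinsker and Jensen give $\mathbb E|P'_{ik}-P_{ik}|\le1/(2\sqrt{t_j})$ for all $i,k$. Uniform continuity and boundedness finish the proof. ∎

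**Lemma A.2.** *Given $K,B_0>0$, there are $a,\lambda,c,\tau_0>0$ with the following property. If $|A|,|\tilde A|\le K$, $B\ge B_0$, $\tau\le\tau_0$, and $X,\tilde X$ are independent standard normal variables, then*

$$V=AX+\tilde A\tilde X-BX^++K\tau(1+X^2+\tilde X^2)$$

*satisfies $\mathbb Ee^{\lambda(V+a)}<e^{-c}$.*

*Proof.* By monotonicity, we may take $B=B_0$. Let $a=B_0\phi(0)/3$. For small $\tau_0$, we have $\mathbb E(V+a)\le-a$, and $\mathbb E[(V+a)^2e^{|V+a|}]$ is bounded by a constant $C$. Thus $\mathbb Ee^{\lambda(V+a)}\le1-\lambda a+C\lambda^2$ for $\lambda\le1$. Take $\lambda$ small. ∎

### A.2. Proof of Proposition 3.1

Let $z>0$ be the common value of the $z_{1k}$. For distinct $i,k\ge2$,

$$|z_{ik}|=z\,\frac{|\sqrt{v_1+v_i}-\sqrt{v_1+v_k}|}{\sqrt{v_i+v_k}}\le z\sqrt{\frac{|v_i-v_k|}{v_i+v_k}}<z.$$

This has two consequences. First, $U_i=P_{i1}$ for all $i\ge2$ in a neighborhood of $\mathcal K$. Second, $U_1>U_i$ and $L_1>L_i$ on $\mathcal K$. Hence $q_1>q_i>0$, and so $H(q)>-\log q_1$.

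Let $f(s,y)$ be obtained from (2) by replacing $U_1$ with $y$, and $U_i$ with $P_{i1}$ for $i\ge2$. Then $f$ is smooth, and $F(s)=f(s,U_1(s))$ near $\mathcal K$. Writing $h(w)=H(w/W)$, direct differentiation gives

$$\partial_ih=-\frac{H(q)+\log q_i}{W}. \tag{6}$$

Therefore $\partial_yf=(1-\beta)\partial_1h<0$ on $\mathcal K$.

Measuring $k\ge2$ gives

$$P'_{1k}=\Phi(z)-\tau_kb_kx+O(\tau_k^2(1+x^2)),\qquad b_k=\phi(z)\sqrt{v_k/(v_1+v_k)}.$$

Since $J\ge3$, another entry of the first row still equals $\Phi(z)$. Hence

$$U_1'-U_1=-\tau_kb_kx^++O(\tau_k^2(1+x^2)).$$

Taylor's theorem for $f$ now gives (4), with $A=-\sqrt{v_k}\,\partial_{\mu_k}f$ and $B=-b_k\partial_yf>0$, whenever $\tau_k(1+|x|)$ is below a small constant. Above that constant, (4) follows from $|D_k|\le\log J$ after enlarging $C$. All constants are uniform by compactness.

If $v_2=\dots=v_J$, the challengers have identical beliefs, so the $P_{1k}$ remain equal after measuring alternative 1. The same expansion then applies to the smooth function $f(s,P_{12}(s))$ and gives $B=0$. ∎

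### A.3. Proof of Theorem 3.2

Fix a nonempty set $\mathcal S\subset\mathcal A$ and $j\in\mathcal S$. We work on the event that $\mathcal S$ is exactly the set of alternatives measured finitely often. Constants may depend on the sample path.

The means are bounded and $v_j^n$ is eventually constant. So $P^n_{jk}\in[\epsilon,1-\epsilon]$ for all $k\ne j$ and some $\epsilon>0$, which gives $q_j\ge\epsilon^{J-1}/J$. The alternative $k\ne j$ with the largest mean has $q_k\ge2^{-(J-2)}\epsilon/J$. Hence $F(s^n)\ge2a$ for some $a>0$.

As $x\to\infty$, the probabilities $P'_{kj}$ at $\eta(s^n,j,x)$ tend to zero uniformly in $n$, and so does $F(\eta(s^n,j,x))$. Thus there is $x_0$ with $D_j(s^n,x)\ge a$ for all $x\ge x_0$. It follows that

$$\mathbb P_\theta(G_j^n\ge a\mid\mathcal F^n)\ge\Phi(-x_0)^{M_n}.$$

For $k\notin\mathcal S$, Lemma A.1 and Markov's inequality give $\mathbb P_\theta(G_k^n<a\mid\mathcal F^n)\to1$. The scores are conditionally independent, so eventually

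$$\mathbb P_\theta(a^n\in\mathcal S\mid\mathcal F^n)\ge\tfrac12\Phi(-x_0)^{M_n}.$$

These probabilities have an infinite sum. By Lévy's lemma, $a^n\in\mathcal S$ infinitely often. The event under consideration therefore has probability zero. ∎

### A.4. Proof of Theorem 3.3

Relabel so that $i=1$. For any $\epsilon_0>0$ and all sufficiently small $\bar v>0$, we can choose counts $n_2,\dots,n_J\ge1$ whose posterior variances $v_k^*$ all lie in $[\bar v,(1+\epsilon_0)\bar v]$. The corresponding $\tau_k$ tend to zero with $\bar v$. For $z>0$, let $s^*$ be the balanced state with these variances and with

$$\mu_1^*=\theta_1,\qquad v_1^*=0,\qquad \mu_k^*=\theta_1-z\sqrt{v_k^*}.$$

*Step 1: The trap.* We choose $z,\epsilon_0,\bar v$ so that, for some $a^*,c,\lambda_k>0$,

$$\mathbb E\exp\{\lambda_k(D_k(s^*,X)+a^*)\}<e^{-c}\qquad\text{for all }k\ge2. \tag{7}$$

Suppose first that $\beta<1$, and take $z=\epsilon_0=1$. After translation and rescaling, $s^*$ lies in a fixed compact set of balanced states. For small $\bar v$, Proposition 3.1 and Lemma A.2 give (7) with $\lambda_k=\lambda/\tau_k$ and $a^*=a\min_{k\ge2}\tau_k$. The constant $c$ depends only on $J$ and $\beta$.

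Now suppose that $\beta=1$. Then $F$ is smooth and bounded, so locally uniformly in $s$,

$$\mathbb ED_k(s,X)=-\tau_k^2v_k\,\mathcal LF(s)+O(\tau_k^3),\qquad \mathcal L=\tfrac12\partial_{\mu_k}^2-\partial_{v_k}.$$

Every pairwise probability is annihilated by $\mathcal L$. For $l\ne k$, only one factor of $w_l$ depends on alternative $k$, so $\mathcal Lw_l=0$. Put $r_l=\partial_{\mu_k}\log P_{kl}>0$ for $l\ne k$, and $\dot w=\partial_{\mu_k}w$. The product and chain rules give

$$\mathcal LF=(\partial_kh)\,w_k\sum_{l<l'}r_lr_{l'}+\tfrac12\dot w^T(\nabla^2h)\dot w.$$

Evaluate this at $\mu_1=z$, $v_1=0$, and $(\mu_l,v_l)=(0,1)$ for $l\ge2$. Put $u=\Phi(-z)$ and let $z\to\infty$.

We have $w_l=2^{-(J-2)}u$ for $l\ge2$, and $W\to1$. By (6), $\partial_kh\sim z^2/2$. Also $r_1\ge z$, and $r_l=1/\sqrt\pi$ for the other challengers. So the first term is at least a positive constant times $uz^3$. The entries of $\dot w$ are $O(uz)$ and those of $\nabla^2h$ are $O(1/u)$, so the second term is $O(uz^2)$.

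Fix $z$ large enough that $\mathcal LF>0$. By continuity and rescaling, choosing $\epsilon_0$ and then $\bar v$ small gives $\mathbb ED_k(s^*,X)<0$ for all $k\ge2$. These variables are bounded, so (7) follows. By translation invariance, $c$ does not depend on $\theta$. We take the smallest $c$ over the choices of $i$.

*Step 2: Leaving the trap is unlikely.* Let $\mathcal O$ consist of the states with $v_k=v_k^*$ for $k\ge2$, $0<v_1<\epsilon$, and $|\mu_j-\mu_j^*|<2\epsilon$ for all $j$. For small $\epsilon$, alternative 1 has the largest mean on $\mathcal O$, and (7) holds throughout $\mathcal O$ by bounded convergence.

Put $\lambda_1=2c/a^*$. By Lemma A.1 and boundedness, after decreasing $\epsilon$ we also have

$$\mathbb E\exp\{-\lambda_1(D_1(s,X)+a^*)\}<e^{-c}\qquad\text{on }\mathcal O.$$

By Chernoff's bound, each of the events $\{G_1^n\le-a^*\}$ and $\{G_k^n\ge-a^*\}$, $k\ge2$, has conditional probability at most $e^{-cM_n}$. Hence

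$$\mathbb P_\theta(a^n\ne1\mid\mathcal F^n)\le Je^{-cM_n}\qquad\text{whenever }s^n\in\mathcal O. \tag{8}$$

*Step 3: The trap can be reached.* At any state with positive variances, $F>0$. Thus, for all $j$ and $k$,

$$\sup_{|x|\le1}D_k(s,x)<F(s)=\lim_{x\to\infty}D_j(s,x).$$

Since $M_n$ is finite, every alternative is selected with positive probability at every epoch. Under $\mathbb P_\theta$, the updated mean of the selected alternative has a positive density on $\mathbb R$.

Consequently, for any $n_1\ge1$ and $N=\sum_jn_j$, the event that $N_j^N=n_j$ and $|\mu_j^N-\mu_j^*|<\epsilon$ for all $j$ has positive probability.

*Step 4: The trap can last forever.* Condition on a history in this event, with $n_1$ large. Consider the auxiliary process that measures only alternative 1 from epoch $N$ on, using the same observations of that alternative as AIG. If $\varepsilon_1,\varepsilon_2,\dots$ are the measurement errors, then after $r$ steps

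$$|\mu_1-\theta_1|\le\epsilon+\frac{|\varepsilon_1+\dots+\varepsilon_r|}{t_1^N+r}.$$

By the strong law, the supremum over $r$ of the last term tends to zero in probability as $n_1\to\infty$. Choose $n_1$ so large that the auxiliary process stays in $\mathcal O$ forever with probability at least $1/2$, and that $J\sum_{n\ge N}e^{-cM_n}\le1/4$.

By (8), the probability that AIG first departs from the auxiliary process at a state in $\mathcal O$ is at most $1/4$. With conditional probability at least $1/4$, AIG therefore measures and recommends alternative 1 forever. ∎

### A.5. Proofs of Theorem 3.4 and Corollary 3.5

Consider the auxiliary process that measures only alternative 1 from the start. Under the prior, its means have the law of $(d+\mathsf B(b-v_1^n))_n$, where $\mathsf B$ is standard Brownian motion. By the reflection principle, $d+\mathsf B$ stays positive on $[0,b]$ with probability $2\Phi(d/\sqrt b)-1$. So, for some $\epsilon>0$, all these means lie in $[\epsilon,1/\epsilon]$ with probability at least $2\Phi(d/\sqrt b)-1-\varepsilon$.

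The states with $\mu_1\in[\epsilon,1/\epsilon]$, $v_1\in[0,b]$, and unmeasured challengers form a compact set of balanced states. On this set, $\tau_k=\tau:=(1+\sigma^2)^{-1/2}$ for $k\ge2$, and $\tau_1^2\le\max(1,b)\tau^2$. By Proposition 3.1, for large $\sigma$,

$$\frac{D_k(s,X)-D_1(s,\tilde X)}{\tau}\le V,$$

with $V$ as in Lemma A.2 and constants independent of $\sigma$.

Chernoff's bound shows that $G_k^n\ge G_1^n$ has conditional probability at most $e^{-cM_n}$ at such a state. This includes $M_n=\infty$, because $\mathbb EV<0$. A union bound over $k$ and over the epoch of first departure proves the theorem.

For the corollary, the PCS is at most $\mathbb P(J^*=1)$ plus the probability that alternative 1 is not recommended. Take $b=d^4$ and let $d\to0$. Then $\mathbb P(J^*=1)\to2^{-(J-1)}$ and $2\Phi(d/\sqrt b)-1\to1$. Fix $d$ small and apply the theorem. ∎

### A.6. Separating Noise from Information

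Assume $\theta_1>\dots>\theta_J$ and $\beta<1$. In this subsection and the next, the index $i$ ranges over $2,\dots,J$, and $c,C$ denote positive constants that may change from line to line. Define

$$T=\min_jt_j,\qquad \zeta=\min_iz_{1i},\qquad u_i=P_{i1},$$

$$m_2=u_2,\qquad m_i=(1-\beta)u_i\ \ (i\ge3),\qquad \Psi=\sum_im_i.$$

Call a sequence of states *regular* if $\mu\to\theta$ and $T\to\infty$. Put $\delta_{ij}=0$ for $j\notin\{1,i\}$. For $j\in\{1,i\}$, put $\delta_{ij}=z_{1i}\tau_j\sqrt{v_j/(v_1+v_i)}$. Along a regular sequence,

$$\delta_{ij}=(1+o(1))\,\frac{\Delta_i}{\sigma_j}\,\frac{v_j}{v_1+v_i}\le\kappa+o(1),\qquad j\in\{1,i\}. \tag{9}$$

When $j=1$, we replace $X$ by $-X$ in (1), which changes no distribution. Let $R_{ij}=u_i'/u_i$ be the ratio after measuring $j$. The tower property gives $\mathbb ER_{ij}=1$. Finally, put

$$R^0_{ij}=e^{\delta_{ij}X-\delta_{ij}^2/2},\qquad \psi(r)=r\log r-r+1.$$

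**Lemma A.3.** *Along a regular sequence, $cT\le\zeta^2\le CT$ and $e^{-CT}\le\Psi\le e^{-cT}$ eventually. Moreover, in $L^2$, we have $R_{ij}-R^0_{ij}\to0$, $\psi(R_{ij})-\psi(R_{ij}^0)\to0$, and*

$$D_j(s,X)=\sum_im_i\log(1/m_i)\,(1-R_{ij})+\sum_im_i\psi(R_{ij})+o(\Psi). \tag{10}$$

*The same holds for $\bar D_j$, with $m_i=u_i$ for all $i$.*

*Proof. Step 1: The entropy.* Consider any state with $\mu$ in a small fixed neighborhood of $\theta$ and $T$ large. Then $z_{kl}\ge c\sqrt T$ for all $k<l$. The alternative attaining $T$ belongs to some pair $\{1,i\}$, so $\zeta^2\le CT$. Since $\Psi$ is within constant factors of $\Phi(-\zeta)$, the bounds on $\Psi$ follow.

For $1<k<i$, the inequality $v_1+v_i\le(v_1+v_k)+(v_k+v_i)$ gives

$$\min(z_{1k},z_{ki})^2\le\frac{(\mu_1-\mu_k)^2+(\mu_k-\mu_i)^2}{(\mu_1-\mu_i)^2}\,z_{1i}^2\le\gamma^2z_{1i}^2$$

for a fixed $\gamma<1$. If $U_i\ne u_i$, then $z_{ki}>z_{1i}$ for some such $k$, and hence $\zeta\le z_{1k}\le\gamma z_{1i}$. In all cases,

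$$0\le u_i-U_i\le\Phi(-\zeta/\gamma)=O(e^{-cT}\Psi).$$

Also $L_2=u_2(1-O(e^{-cT}))$, and $L_i\le u_iP_{i2}=O(e^{-cT}\Psi)$ for $i\ge3$. Since $W=1+O(\Psi)$, we obtain $q_i=m_i+O(e^{-cT}\Psi)$. For MIG, $\bar q_i=U_i$ for all $i\ge2$ once $\Psi$ is small, so the same estimate holds with $m_i=u_i$.

Let $g(m)=m(1-\log m)$. It is concave and increasing on $[0,1]$ with $g(0)=0$, so $|g(q)-g(m)|\le g(|q-m|)$. Using $-q_1\log q_1=\sum_iq_i+O(\Psi^2)$, we get

$$F(s)=\sum_ig(m_i)+O(e^{-cT}\Psi). \tag{11}$$

*Step 2: The ratios.* For $j\notin\{1,i\}$, both ratios equal one. Otherwise, write $z=z_{1i}$, $\delta=\delta_{ij}$, and $r=\delta/z\to0$. The update gives $z'=(z-rX)/\sqrt{1-r^2}$. For fixed $X$, we have $z'/z\to1$ and $z'^2-z^2=\delta^2-2\delta X+o(1)$. Since $\Phi(-z)\sim\phi(z)/z$, it follows that $R_{ij}-R^0_{ij}\to0$ pointwise.

For large $T$, we have $z-z'\le2r|X|$ and $\phi(z)/\Phi(-z)\le2z$. Concavity of $\log\Phi$ then gives $R_{ij}\le e^{4\delta|X|}$. Since $0\le\psi(R)\le(R-1)^2$, dominated convergence gives both $L^2$ limits.

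*Step 3: The update.* The mean moves by at most $C|X|/T$. So (11) also applies to the updated state when $|X|\le\epsilon T$, with error $O(e^{-cT}\Psi e^{C|X|})$. When $|X|>\epsilon T$, the error is bounded, and this event has probability at most $2e^{-\epsilon^2T^2/2}=o(\Psi^2)$. The total error is therefore $o(\Psi)$ in $L^2$. Now (10) follows from the identity

$$g(m)-g(mR)=m\log(1/m)(1-R)+m\psi(R).\qquad∎$$

Put

$$\Lambda=\sum_im_i\log(1/m_i),\qquad \pi_i=\frac{m_i\log(1/m_i)}{\Lambda},\qquad Y_j(x)=\sum_i\pi_i\big(1-e^{\delta_{ij}x-\delta_{ij}^2/2}\big).$$

Since $\Lambda\ge\Psi\log(1/\Psi)\ge cT\Psi$, Lemma A.3 gives

$$D_j(s,X)/\Lambda=Y_j(X)+Q_j+O(1/T)\quad\text{in }L^2,\qquad \mathbb EQ_j=0,\quad \mathbb EQ_j^2\to0. \tag{12}$$

**Lemma A.4.** *Consider a regular sequence with $\sqrt{M_n}/T\to0$. Every subsequence has a further subsequence along which $\pi$ and $\delta$ converge, $M_n$ is constant or diverges, and $(\sqrt{M_n}G_j^n/\Lambda)_j$ converges in law to a vector of independent centered variables $(\xi_j)_j$. With $Y_j$ formed from the limits of $\pi$ and $\delta$,*

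$$\xi_j=M^{-1/2}\sum_{\ell\le M}Y_j(X_{j\ell})\ \text{ if }M_n=M,\qquad \xi_j\sim\mathcal N(0,\operatorname{Var}Y_j(X))\ \text{ if }M_n\to\infty.$$

*The variable $\xi_j$ is nondegenerate exactly when $\nu_j:=\sum_i\pi_i\delta_{ij}>0$.*

*Proof.* The subsequence exists by compactness. Replacing $\pi$ and $\delta$ by their limits in (12) adds a centered term that vanishes in $L^2$. Sum $M_n$ independent copies of (12) and divide by $\sqrt{M_n}$. The centered errors still vanish in $L^2$, and the remaining error is $O(\sqrt{M_n}/T)$. If $M_n\to\infty$, apply the central limit theorem. Finally, $Y_j$ is strictly decreasing if $\nu_j>0$ and is zero otherwise. ∎

### A.7. Proofs of Theorem 3.6 and Corollary 3.7

By Theorem 3.2, the sequence $(s^n)$ is almost surely regular. We apply the lemmas to the conditional laws of the scores along a fixed sample path, and write $T_n$ for $T$ at epoch $n$.

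*Part (i).* At epoch $n$, let $i$ maximize $m_i$, and let $j_n$ be the member of $\{1,i\}$ with the larger posterior variance. For large $n$, we have $\pi_i\ge1/J$, and (9) gives $\delta_{ij_n}\ge\delta_0$ for a constant $\delta_0>0$. Also $m_i\ge\Psi/J$ implies $z_{1i}^2\le CT_n$, so $t_{j_n}\le CT_n$.

Call epoch $n$ *good* if $a^n=j_n$. Each late good epoch increments a value $t_j\le CT_n$, and $T_n$ is nondecreasing. Hence

$$\#\{\text{good epochs before }N\}\le JCT_N+O(1). \tag{13}$$

For $x\le-1$, we have $Y_{j_n}(x)\ge2a:=(1-e^{-\delta_0})/J$. For $x\ge\kappa$ and large $n$, we have $Y_k(x)\le0$ for every $k$. By (12), the events $\{D_{j_n}/\Lambda>a\}$ and $\{D_k/\Lambda<a\}$, $k\ne j_n$, each have probability at least some $\epsilon>0$ for large $n$.

If these events occur in every micro-replication, the epoch is good. So its conditional probability of being good is eventually at least $\epsilon^{JM_n}\ge n^{-1/2}$. Lévy's lemma and (13) give $T_n\ge c\sqrt n$ for large $n$.

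Now $\sqrt{M_n}/T_n\to0$, so Lemma A.4 applies. Take any subsequence as in that lemma on which $j_n=j$ is constant. Since $\nu_j>0$ and the limits are centered and independent,

$$\mathbb P\Big(\xi_j>\max_{k\ne j}\xi_k\Big)\ge\mathbb P(\xi_j>0)\prod_{k\ne j}\mathbb P(\xi_k\le0)>0.$$

By the portmanteau theorem, the conditional probability of a good epoch cannot tend to zero along any subsequence. Lévy's lemma and (13) now give $\liminf T_n/n>0$.

*Part (ii).* Let $\mathcal E=\{\liminf T_n/n>0\}$. We prove a slightly stronger claim, valid for any finite schedule. Almost surely on $\mathcal E$, along any set of epochs on which $M_n=o(n^2)$,

$$\limsup_n\mathbb P_\theta(a^n\in\{1,2\}\mid\mathcal F^n)\le\tfrac34+\rho. \tag{14}$$

Take a subsequence as in Lemma A.4. On $\mathcal E$, the ratios of posterior variances are bounded. By (9), $\nu_1>0$, and $\nu_i>0$ whenever $\pi_i>0$. If $\pi_2>0$, put $k=3$. Otherwise choose $k\ge3$ with $\pi_k>0$. In both cases, $\nu_j+\nu_k>0$ for $j=1,2$.

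Conditionally on $\xi_k$, the events $\{\xi_k>\xi_1\}$ and $\{\xi_k>\xi_2\}$ are independent, and their probabilities increase with $\xi_k$. Two increasing functions of one variable have nonnegative covariance, so

$$\mathbb P(\xi_k>\max(\xi_1,\xi_2))\ge\mathbb P(\xi_k>\xi_1)\,\mathbb P(\xi_k>\xi_2). \tag{15}$$

If $M_n\to\infty$ along the subsequence, both factors equal $1/2$.

Suppose instead that $M_n$ is constant. We may assume $\rho<1/4$, since otherwise (14) is trivial, and so $\kappa<1$. For $0\le\delta\le\kappa$, the centered variable $e^{\delta X-\delta^2/2}-1-\delta X$ has variance $e^{\delta^2}-1-\delta^2\le\delta^4$. By Minkowski's inequality, $Y_j(X)+\nu_jX$ has $L^2$ norm at most $\kappa\nu_j$. Therefore, for $j=1,2$,

$$\frac{\xi_k-\xi_j}{\sqrt{\nu_j^2+\nu_k^2}}=Z+Q,\qquad Z\sim\mathcal N(0,1),\quad \mathbb EQ^2\le\kappa^2.$$

Each factor in (15) is thus at least

$$\mathbb P(Z>\kappa^{2/3})-\mathbb P(|Q|>\kappa^{2/3})\ge\tfrac12-2\kappa^{2/3}=\tfrac12-\rho.$$

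Their product is at least $\frac14-\rho$. The portmanteau theorem proves (14).

By part (i), $\mathcal E$ has probability one. The martingale strong law turns (14) into the stated bound on $N_1^n+N_2^n$. The bound on $\Gamma$ follows from

$$1-p_1\ge\Phi(-z_{12}),\qquad z_{12}^2\le\frac{(\mu_1-\mu_2)^2(t_1+t_2)}{(\sigma_1+\sigma_2)^2}, \tag{16}$$

where the second inequality is Cauchy–Schwarz.

*Part (iii).* By (i) and (ii), every limit point $\alpha$ of the sampling proportions is positive, with $\alpha_3\ge1/4$ and $\alpha_1,\alpha_2\le3/4$. Hence

$$\frac{1/\alpha_1+1/\alpha_2}{1/\alpha_1+1/\alpha_3}\ge\frac{1/\alpha_1+4/3}{1/\alpha_1+4}\ge\frac12.$$

It follows that $\liminf z_{13}^2/z_{12}^2\ge\Delta_3^2/(2\Delta_2^2)>1$, so $\pi_3\to0$.

In every limit given by Lemma A.4, we then have $\xi_3=0$, while $\xi_1,\xi_2$ are independent centered normal variables with positive variances $e^{\delta_{2j}^2}-1$, $j=1,2$. So the conditional probability of choosing alternative 3 tends to $1/4$, and $N_3^n/n\to1/4$.

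If $t_1\le t_2$ along the subsequence, then $\delta_{21}\ge\delta_{22}$ by (9). Alternative 1 is then chosen with limiting probability

$$\tfrac14+\tfrac14\,\mathbb P(|\xi_1|>|\xi_2|)\ge\tfrac38.$$

The symmetric statement holds if $t_2\le t_1$. Thus, whenever $|t_1-t_2|\ge1$, the conditional expected increment of $|t_1-t_2|$ is at most $o(1)$. Sum the increments since the last epoch at which $|t_1-t_2|<1$, or since epoch zero if there is none. The martingale strong law gives $|t_1-t_2|=o(n)$, which proves (iii). ∎

*Proof of Corollary 3.7.* Choose equal variances, with $\kappa$ and $\Delta_2/\Delta_3$ so small that

$$\big(\tfrac34+2\kappa^{2/3}\big)\Gamma_{12}\le\big(\tfrac34+\varepsilon\big)\Gamma^*.$$

Since the posterior means are bounded, $1-p_1^n\ge\max_iu_i\ge\Phi(-C\sqrt{T_n})$. So $\Gamma=0$ outside $\mathcal E$.

Let $c$ be the constant of Theorem 3.3. If $\sum e^{-cM_n}<\infty$, that theorem shows that $\mathcal E$ fails with positive probability, and we are done.

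Otherwise, $M_N\le(2/c)\log N$ for infinitely many $N$. For these $N$, monotonicity gives $M_n\le(4/c)\log n$ whenever $\sqrt N\le n\le N$. On $\mathcal E$, (14) and the martingale strong law give

$$(N_1^N+N_2^N)/N\le\tfrac34+2\kappa^{2/3}+o(1)$$

along these $N$. Now (16) gives the required bound on $\Gamma$. ∎

### A.8. Proofs for Section 4

*Proof of Proposition 4.1.* The vector $p$ is feasible in (5), which proves the first claim.

Let $\bar q'(x)$ be the maximizer at $\eta(s,j,x)$. For all $i\ne k$, we have $\mathbb E\bar q_i'(X)\le\mathbb EP'_{ik}=P_{ik}$. So $\mathbb E\bar q'(X)$ is feasible at $s$. The constraints force $\bar q_j'(x)\to1$ as $x\to\infty$ and $\bar q_j'(x)\to0$ as $x\to-\infty$. Hence $\bar q'(X)$ is not almost surely constant. Strict concavity gives

$$\mathbb EH(\bar q'(X))<H(\mathbb E\bar q'(X))\le\bar F(s).\qquad∎$$

*Proof of Theorem 4.2.* Take $\mathcal S$ and $j\in\mathcal S$ as in Section A.3. We first show that $\liminf_n\mathbb E\bar D_j(s^n,X)>0$.

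From any subsequence, extract one along which the matrices $P^n$ converge to some $P\in\mathcal P$. The state converges and $v_j^n$ stays bounded away from zero, so the updated matrices converge pointwise in $x$ to some $P'(x)\in\mathcal P$. By bounded convergence, $\mathbb EP'(X)=P$. By (1), each $P'_{jk}(x)$ tends to 1 as $x\to\infty$ and to 0 as $x\to-\infty$. These are the only properties used in the strict inequality of Proposition 4.1, so the limiting expected gain is positive. Continuity of $\bar F$ on $\mathcal P$ proves the claim.

Thus, for some $a>0$, the score $G_j^n$ eventually has conditional mean at least $2a$. Since $G_j^n\le\log J$, it follows that $\mathbb P_\theta(G_j^n\ge a\mid\mathcal F^n)\ge a/\log J$, whatever the value of $M_n$. Lemma A.1 and Lévy's lemma finish the proof as in Section A.3. ∎

*Proof of Theorem 4.3.* By Theorem 4.2, the states are almost surely regular. Let $\sigma^2$ be the common variance, and put $y_j=\sum_{i\ge2}(u_i/\Psi)\delta_{ij}^2$. Since $\mathbb ER_{ij}=1$ and $\mathbb E\psi(R^0_{ij})=\delta_{ij}^2/2$, Lemma A.3 gives

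$$2\,\mathbb E\bar D_j(s^n,X)/\Psi=y_j+o(1).$$

As in the proof of Theorem 3.6(i), $\max_jy_j\ge\delta_0^2/J$ eventually. So the chosen alternative satisfies $y_{a^n}\ge(1-o(1))\max_jy_j$. By (9), $\delta_{i1}/\delta_{ii}=(1+o(1))\,t_i/t_1$.

Suppose that $a^n=k\ge2$. Then $u_k/\Psi$ is bounded away from zero, so $z_{1k}^2\le(1+o(1))\zeta^2$. Comparing $y_k$ with $y_1\ge(u_k/\Psi)\delta_{k1}^2$ gives $t_k\le(1+o(1))t_1$. Hence

$$\zeta^2\ge(1-o(1))\,\frac{\Delta_k^2t_k}{2\sigma^2}. \tag{17}$$

Suppose instead that $a^n=1$. Then

$$y_1=(1+o(1))\sum_{i\ge2}(t_i/t_1)^2y_i\le(1+o(1))\,y_1\sum_{i\ge2}(t_i/t_1)^2,$$

and so

$$t_1\le(1+o(1))\sum_{i\ge2}t_i. \tag{18}$$

Both (17) and (18) extend to all large epochs. To see this, apply each at the most recent measurement of the alternative concerned, and use that the variances only decrease and the means converge.

By (16), $\zeta^2\le z_{12}^2\le(1+o(1))\Delta_2^2n/(4\sigma^2)$. Together with (17), this gives $\limsup t_k/n\le\Delta_2^2/(2\Delta_k^2)$. By (18), $\limsup t_1/n\le1/2$. Therefore

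$$\liminf_n\frac{t_2}{n}\ge\frac12\Big(1-\sum_{k\ge3}\frac{\Delta_2^2}{\Delta_k^2}\Big).$$

Finally, $1-p_1^n\le\sum_{i\ge2}u_i\le Je^{-\zeta^2/2}$. Applying (17) with $k=2$, and using $\Gamma_{12}=\Delta_2^2/(8\sigma^2)$, gives the bound on $\Gamma$. ∎
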